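# Ranking from the Standings and the Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to rank $n$ objects from a random sample of noisy comparisons is to sort the *standings*, the vector of losses minus wins. For a relative Kendall tau error $\eta$ this takes order $n/\eta^2$ comparisons, even without noise, although order $n/\eta$ suffice. We ask whether the information is lost when the outcomes are summed or when the sums are sorted. The answer depends on the *schedule*, the list of pairs that were compared. Without it, sorting is asymptotically optimal. With it, the sample complexity is $\Theta\big(n/\eta+np(1-p)/((2p-1)\eta)^2\big)$, where $p$ is the probability that a comparison is correct. We also find the exact leading constant when the second term dominates. The upper bounds come from a simple strength-of-schedule correction that runs in nearly linear time. The same algorithm estimates the Borda scores of nearly transitive data at the minimax rate. It also extends the factor 5 approximation for feedback arc set, up to an additive term, from tournaments to all orientations of a sparse random graph.

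## 1. Introduction

Pairwise comparisons are often reduced to one number per object before anyone tries to rank them. A league publishes a table, and a distributed system sends counters to a server. Wauthier, Jordan and Jojic (2013) analyzed this practice under the name Balanced Rank Estimation (BRE). In their model each object meets about $m$ random opponents, and each outcome is correct with probability $p>1/2$. BRE sorts the objects by losses minus wins, and it inverts a fraction $O(1/((2p-1)\sqrt m))$ of all pairs. It was later shown that, for fixed $p$, the individual outcomes support an error of order $1/m$ (Mao et al., 2018).

The error of BRE remains of order $1/\sqrt m$ when $p=1$. In that case it comes entirely from the luck of the draw, since some objects meet stronger opponents than others. The draw, however, is often known: leagues publish their fixtures, and a server can reproduce a sample chosen with shared randomness. This raises a natural question. *How well can one rank from the BRE scores, knowing who met whom but not who won?*

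The question covers many familiar methods. Bradley–Terry maximum likelihood (Bradley & Terry, 1952), least squares ranking (Jiang et al., 2011) and generalized row sums (Chebotarev, 1994) all depend on binary outcomes only through the standings and the schedule.

We answer it with matching upper and lower bounds. Write $q=1-p$, $\lambda=2p-1$ and $\kappa=0.5641\ldots$ When $\lambda^2m\to\infty$ and $m=o(n)$, the minimax number of inversions, divided by $n^2$, is as follows.

| Available information | Minimax risk | Source |
|---|---|---|
| Standings | $(\kappa+o(1))/(2\lambda\sqrt m)$ | this paper |
| Standings and schedule, $qm\to\infty$ | $(\kappa+o(1))\sqrt{pq}/(\lambda\sqrt m)$ | this paper |
| Standings and schedule, $qm=O(1)$ | $\Theta(1/m)$ | this paper |
| All outcomes | $\Theta(1/(\lambda^2m))$ | Mao et al. (2018) |

To first order, the schedule removes all of the variance due to the draw and none of the variance due to wrong outcomes. At $p=0.99$ and high accuracy, it divides the required number of comparisons by about 25.

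Section 2 fixes notation and Section 3 reviews earlier work. Section 4 gives the algorithm and its risk, and Section 5 gives the lower bounds. Section 6 treats adversarial outcomes and arbitrary comparison probabilities, and Section 7 concludes. The longer proofs follow the references as supplementary material.

## 2. Preliminaries

A permutation $\pi$ places object $j$ at position $\pi(j)$, and we also view it as a vector in $\mathbb R^n$. The true permutation is $\pi^*$. In upper bounds we label the objects so that $\pi^*(j)=j$. For $\Pi\in\mathbb R^n$, $\operatorname{rank}(\Pi)$ is the permutation that sorts $\Pi$ increasingly, with ties broken arbitrarily.

Let $2\le m\le n$ and $r=m/n$. Each pair is measured independently with probability $r$, and the indicators $s_{ij}=s_{ji}$ form the **schedule** $s$. We put $x_{ij}=1$ if $i$ is reported ahead of $j$, $x_{ij}=-1$ if it is reported behind, and $x_{ij}=0$ if the pair is not measured. Until Section 6, each report is independently wrong with probability $q=1-p<1/2$. The **standings** are
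$$b(j)=\sum_{i\ne j}x_{ij},$$
and BRE outputs $\operatorname{rank}(b)$.

The Kendall tau distance $\operatorname{inv}(\pi)$ counts the pairs that $\pi$ and $\pi^*$ order differently, and $\operatorname{inv}_s(\pi)$ counts the measured ones among them. The footrule $\operatorname{dis}(\pi)=\|\pi-\pi^*\|_1$ satisfies $\operatorname{inv}\le\operatorname{dis}\le2\operatorname{inv}$ (Diaconis & Graham, 1977). We study the minimax risk
$$\inf_{\hat\pi}\max_{\pi^*}\ \mathbb E\operatorname{inv}(\hat\pi)/n^2 .$$
It is written $\mathcal R(b)$ when $\hat\pi$ sees only $b$, and $\mathcal R(b,s)$ when it sees $b$ and $s$. Estimators may be randomized and may know $m$ and $p$. With $\Phi$ the standard normal distribution function, define
$$\sigma_0=\frac1{2\lambda\sqrt m},\qquad \sigma=\frac{\sqrt{pq}}{\lambda\sqrt m},\qquad \kappa=\int_0^\infty\Phi(-t/\sqrt2)\,dt=\frac1{\Gamma(1/2)}.$$
Limits are taken as $n\to\infty$, and both $m$ and $p$ may depend on $n$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. TV denotes total variation distance.

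## 3. Related Research

The noise model was studied for complete data by Braverman and Mossel (2008). Mao et al. (2018) proved that the minimax risk from all outcomes has order $\min\{1,1/(\lambda^2m)\}$, when each outcome is correct with probability at least $p$ and $p$ is bounded away from 1. Their efficient algorithm comes within logarithmic factors under sampling with replacement. Like ours, it uses a preliminary ranking to reduce the variance of a score, but it reads individual outcomes.

Several papers give senses in which counting wins is optimal. Shah and Wainwright (2018) prove this up to constants for top-$k$ recovery, in the worst case over comparison probabilities. Caragiannis et al. (2016) prove it for perfect peer graders, within a restricted class of rules. Kunisky et al. (2024) show that it attains the recovery thresholds on complete tournaments. They compute its error by a normal approximation, as we do in Lemma 4.5. Our lower bounds apply to every function of the standings, including those that use the dependence between different objects' scores. We know of no earlier determination of $\mathcal R(b,s)$.

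It is classical that two orientations of a graph with the same standings differ by reversing directed cycles. Ghosh et al. (2026) give recent algorithmic uses of this invariance. It implies that when $p=1$, the pair $(b,s)$ determines every outcome. That observation gives no quantitative bound once errors create cycles.

**Feedback arc set.** On complete tournaments, sorting the standings is a 5-approximation for minimum feedback arc set (Coppersmith et al., 2010), and there is an approximation scheme (Kenyon-Mathieu & Schudy, 2007). On general graphs the best known factor is $O(\log n\log\log n)$ (Even et al., 1998), and no constant is possible under the Unique Games Conjecture (Guruswami et al., 2008). Makarychev et al. (2013) treat arbitrary graphs with randomly located errors. Theorem 6.1 treats the complementary case of random graphs with arbitrary errors.

**One-bit compressed sensing.** Our algorithm is an analogue of binary iterative hard thresholding (Jacques et al., 2013), with sorting as the projection step. We borrow the plan of its analysis, a uniform deviation bound followed by a square-root recursion, from Friedlander et al. (2022) and Matsumoto and Mazumdar (2022; 2023). The last paper allows adversarial sign flips. Those results concern Gaussian measurement vectors and carry logarithmic factors. A comparison is a measurement vector with two nonzero entries, so we need a different deviation bound.

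## 4. Corrected Rank Estimation

Given the schedule, we can compute the standings that any ranking $\pi$ would produce without errors:
$$S_\pi(j)=\sum_{i\ne j}s_{ij}\operatorname{sgn}(\pi(j)-\pi(i)).$$
The algorithm moves each object by the difference between its actual and its predicted score.

> **Corrected Rank Estimation (CRE):** The input is the schedule and a vector $\tilde b\in\mathbb R^n$, by default $\tilde b=b$. Let $\pi_0=\operatorname{rank}(\tilde b)$ and $T=\lceil\log_2\log_2m\rceil+2$. For $t=0,\dots,T-1$ set
> $$\Pi_{t+1}=\pi_t+\frac{\tilde b-S_{\pi_t}}{2r},\qquad \pi_{t+1}=\operatorname{rank}(\Pi_{t+1}).$$
> Return the scores $\hat\Pi=\Pi_T$ and the ranking $\hat\pi=\pi_T$.

Each iteration takes one pass over the schedule and one sort. The default version does not use $p$.

**Theorem 4.1.**

*(a) CRE satisfies $\mathbb E\operatorname{inv}(\hat\pi)\le Cn^2\min\{1,\sigma+1/m\}$.*

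*(b) If $qm\to\infty$, then CRE with input $b/\lambda$ satisfies $\mathbb E\operatorname{inv}(\hat\pi)\le(\kappa+o(1))\sigma n^2$.*

*(c) If $m\to\infty$ and $m=o(n)$, then BRE satisfies $\mathbb E\operatorname{inv}(\hat\pi)\le(\kappa+o(1))\sigma_0n^2$.*

To see why the correction works, define
$$F_\pi(j)=S_\pi(j)-r(2\pi(j)-n-1),\qquad u=\pi^*+\frac{\tilde b-S_{\pi^*}}{2r}.$$
The vector $F_\pi=S_\pi-\mathbb ES_\pi$ is the luck of the draw as judged by $\pi$. The vector $u$ is the score we would obtain by correcting with the true ranking. By substitution,
$$\Pi_{t+1}-u=\frac{F_{\pi^*}-F_{\pi_t}}{2r}.\tag{1}$$
The right side involves only pairs that $\pi_t$ inverts, so it should shrink as $\pi_t$ improves. Since $\pi_t$ depends on the schedule, we need a bound that is uniform over rankings.

For $\tau\ge1$, call the schedule **$\tau$-typical at $\pi^*$** if every permutation $\pi$ satisfies
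$$\max\big\{\|F_\pi-F_{\pi^*}\|_1,\ \operatorname{inv}_s(\pi)-r\operatorname{dis}(\pi)\big\}\le\sqrt{\tau m\operatorname{dis}(\pi)}+\tau n.\tag{2}$$

**Lemma 4.2.** *For fixed $\pi^*$ and $t\ge1$, the schedule is $Ct$-typical at $\pi^*$ with probability at least $1-e^{-tn}$. With probability at least $1-e^{-n}$, it is $(C\log m)$-typical at every $\pi^*$ simultaneously.*

The proof is a chaining argument, given in Supplement A. The lemma implies that the least integer $\tau\ge 1$ for which (2) holds has $\mathbb E\tau\le C$. We use this random $\tau$ whenever we take expectations.

The next two lemmas are deterministic.

**Lemma 4.3.** *For $\Pi\in\mathbb R^n$, $a>0$ and $\mu\in\mathbb R$, we have $\operatorname{dis}(\operatorname{rank}\Pi)\le\frac2a\|\Pi-a\pi^*-\mu\mathbf 1\|_1$.*

*Proof.* Matching two lists of reals in sorted order minimizes their $\ell_1$ distance. Hence $\pi=\operatorname{rank}\Pi$ satisfies $\|\Pi-a\pi-\mu\mathbf 1\|_1\le\|\Pi-a\pi^*-\mu\mathbf 1\|_1$. Now apply the triangle inequality. ∎

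**Lemma 4.4.** *Let the schedule be $\tau$-typical at $\pi^*$, and let $\tilde b$ be arbitrary. For $0<a\le1$ and $\mu\in\mathbb R$ put*
$$A=\frac2a\|u-a\pi^*-\mu\mathbf 1\|_1,\qquad\beta=\frac{\tau n^2}{a^2m}.$$
*Then*
$$\operatorname{dis}(\hat\pi)\le(\sqrt A+2\sqrt\beta)^2,\qquad\|\hat\Pi-u\|_1\le\tfrac a2\big(\sqrt{A\beta}+3\beta\big).$$

*Proof.* Let $\delta_t=\operatorname{dis}(\pi_t)$ and $\bar\delta=(\sqrt A+2\sqrt\beta)^2$. By (1), (2) and Lemma 4.3,
$$\|\Pi_{t+1}-u\|_1\le\tfrac a2\big(\sqrt{\beta\delta_t}+\beta\big),\qquad\delta_{t+1}\le A+\beta+\sqrt{\beta\delta_t}.\tag{3}$$
Expanding $\bar\delta$ shows that $A+\beta+\sqrt{2\beta\bar\delta}\le\bar\delta$. Thus $\delta_t\le2\bar\delta$ implies $\delta_{t+1}\le\bar\delta$. Also, for $y\ge1$, $\delta_t\le y\bar\delta$ implies $\delta_{t+1}\le\sqrt y\,\bar\delta$.

Initially $\delta_0\le n^2\le m\bar\delta$, so $\delta_t\le m^{2^{-t}}\bar\delta$. This gives $\delta_{T-2}\le2\bar\delta$, and hence $\delta_{T-1},\delta_T\le\bar\delta$. The second claim follows from (3) with $t=T-1$. ∎

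For the leading constant we must avoid the factor 2 in Lemma 4.3. The following lemma, proved in Supplement B, does so.

**Lemma 4.5.** *Let $\ell\to\infty$. Let $z\in\mathbb R^n$ be random with $\mathbb Ez(j)^2\le\ell^2$ for all $j$, and suppose that $(z(i)-z(j))/\ell$ converges in law to $N(0,2)$, uniformly over $i\ne j$. If a random vector $\Pi$ satisfies $\mathbb E\|\Pi-\pi^*-z\|_1=o(n\ell)$, then $\mathbb E\operatorname{inv}(\operatorname{rank}\Pi)\le(\kappa+o(1))n\ell$.*

*Proof of Theorem 4.1.* (a) We may assume $\sigma\le1$. With $\tilde b=b$,
$$u(j)=j-\frac1r\sum_{i\ne j}\operatorname{sgn}(j-i)\,\mathbf 1\{\text{the pair }i,j\text{ is measured and contradicts }\pi^*\}.\tag{4}$$
Thus $\mathbb Eu(j)=\lambda j+q(n+1)$ and $\operatorname{Var}u(j)\le n^2q/m$. Apply Lemma 4.4 with $a=\lambda$ and $\mu=q(n+1)$. Since $p\ge1/2$, we have $\mathbb EA\le3\sigma n^2$. Since $\lambda^2+4pq=1$,
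$$\mathbb E\beta\le\frac{Cn^2}{\lambda^2m}=Cn^2\Big(\frac1m+4\sigma^2\Big).$$
The claim follows from $\operatorname{inv}(\hat\pi)\le2A+8\beta$.

(b) Put $\ell=n\sigma$, which is at least $\sqrt{pqm}$ and so tends to infinity. Now $u=\pi^*+z$, where
$$z(j)=\sum_{i\ne j}\frac{x_{ij}-\lambda s_{ij}\operatorname{sgn}(j-i)}{2r\lambda}.$$
The summands are centered and independent over pairs. They have variance $\ell^2/n$ and are bounded by $\ell/\sqrt{pqm}=o(\ell)$. By the Berry–Esseen theorem, $z$ meets the conditions of Lemma 4.5.

Apply Lemma 4.4 with $a=1$ and $\mu=0$, so that $\mathbb EA\le2\sigma n^2$ and $\mathbb E\beta\le Cn^2/m$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\Pi-u\|_1\le Cn^2\big(\sqrt{\sigma/m}+1/m\big).$$
This is $o(n\ell)$ because $m\sigma\ge\sqrt{pqm}\to\infty$. Lemma 4.5 completes the proof.

(c) Put $\ell=n\sigma_0\ge\sqrt n/2$, and define $z$ as in (b) with $r$ in place of $s_{ij}$. Then $\pi^*+z$ is an increasing affine function of $b$. The summands are centered, have variance $(1-r\lambda^2)\ell^2/n$, and are bounded by $2\ell/\sqrt m$. Apply Lemma 4.5 with $\Pi=\pi^*+z$. ∎

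## 5. Lower Bounds

CRE makes no attempt to work out which outcomes were wrong. Since every outcome enters two scores, a more elaborate method might hope to do so. The next theorem shows that this cannot improve the risk.

**Theorem 5.1.**

*(a) If $m\le cn$, then $\mathcal R(b,s)\ge c\min\{1,\sigma+1/m\}$.*

*(b) If $m=o(n)$, $qm\to\infty$ and $\sigma\to0$, then $\mathcal R(b,s)\ge(\kappa-o(1))\sigma$.*

*(c) If $m=o(n)$ and $\sigma_0\to0$, then $\mathcal R(b)\ge(\kappa-o(1))\sigma_0$.*

We start from a standard reduction to two-point tests (see, e.g., Chen et al., 2022). Consider two permutations that differ by exchanging two objects $k$ positions apart. Let $\omega_k$ be the minimum, over all such choices, of one minus the TV distance between the two laws of the observation.

The probabilities of misordering the exchanged objects under the two permutations sum to at least $\omega_k$. Each permutation has $n-k$ pairs at distance $k$. For uniformly random $\pi^*$, every estimator therefore satisfies
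$$\mathbb E\operatorname{inv}(\hat\pi)\ge\frac12\sum_{k=1}^{n-1}(n-k)\,\omega_k.\tag{5}$$
An exchange affects only $2k-1$ pairs, so $\omega_k\ge(1-r)^{2k-1}$. If $r\le1/2$, this is at least $1/16$ for $k\le1/r$, and $1/r\le n/2$. Hence, even when all outcomes are observed,
$$\mathbb E\operatorname{inv}(\hat\pi)\ge\frac{n^2}{128m}.\tag{6}$$

For sharper bounds we treat the two kinds of observation together, with the following parameters.

| Schedule | Observation | $\ell$ | $d$ | $h$ |
|---|---|---|---|---|
| visible | $(b,s)$ | $n\sigma$ | $qm$ | 2 |
| hidden | $b$ | $n\sigma_0$ | $m$ | 1 |

**Lemma 5.2.** *In either case, suppose that $r\to0$ and $d\to\infty$. For each fixed $K$, uniformly over $k\le\min\{K\ell,n-1\}$,*
$$\omega_k\ge2\Phi\Big(-\frac k{\sqrt2\,\ell}\Big)-o(1).$$

The right side is what one would get by observing only the scores of the two exchanged objects. The difficulty is that the exchange also alters the scores of their opponents. The next lemma shows that those alterations cannot be detected.

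**Lemma 5.3.** *Let $x_{ij}=-x_{ji}$ be discrete random variables, independent over the unordered pairs of $N\ge C$ objects. Suppose that each pair has two marked values which differ by $h$ and each have probability at least $\rho\ge4/N$. Let $b(j)=\sum_ix_{ij}$, and let $O$ be the array $x$ with the two marked values of each pair identified. If $\Delta\in\mathbb Z^N$ has sum zero, $\|\Delta\|_\infty\le4$ and $\|\Delta\|_1\le N^{3/4}$, then*
$$\mathrm{TV}\big((O,b),(O,b+h\Delta)\big)\le4\sqrt{e^{7\|\Delta\|_1/(\rho N)}-1}.$$

When the marked values are $\pm1$, the array $O$ is the schedule. Reversing a directed path then transfers score between its endpoints, and changes neither the schedule nor any other score. We show that random paths of logarithmic length can be planted in either direction without being noticed. The second moment computation follows the method of random paths with few intersections (Benjamini et al., 1998; Arias-Castro et al., 2008). Lemmas 5.3 and 5.2 are proved in Supplements C and D.

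*Proof of Theorem 5.1.* In (b) and (c) we have $d\to\infty$, $\ell\to\infty$ and $\ell=o(n)$. Then (5) and Lemma 5.2 give
$$\mathbb E\operatorname{inv}(\hat\pi)\ge n\ell\Big(\int_0^K\Phi(-t/\sqrt2)\,dt-o(1)\Big)$$
for every $K$. Let $K\to\infty$.

If (a) failed, there would be a sequence with $r\to0$ along which $\mathcal R(b,s)/\min\{1,\sigma+1/m\}\to0$. Pass to a subsequence on which $qm$ is bounded or tends to infinity.

Suppose $qm\le Q$. Either $\lambda\ge1/2$ and $\sigma\le2\sqrt Q/m$, or $q>1/4$ and $m\le4Q$. In both cases the minimum is $O(1/m)$, contradicting (6).

Suppose $qm\to\infty$. The terms $k\le\min\{\ell,n/2\}$ in (5) then give $\mathcal R(b,s)\ge c\min\{1,\sigma\}$ by Lemma 5.2. Together with (6), this is again a contradiction. ∎

Theorems 4.1 and 5.1 determine the sample complexity.

**Corollary 5.4.** *Fix $p$ and $0<\eta\le c$, and let $n$ be large. The least $m$ for which $\mathcal R(b,s)\le\eta$ is, up to absolute constants,*
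$$\frac1\eta+\frac{p(1-p)}{(2p-1)^2\eta^2}.$$

**Discussion.** The quantity $qm$ is about the expected number of wrong outcomes per object. While it is bounded, (6) shows that summing costs only a constant factor, so the slow rate of BRE is due to sorting. As $qm$ grows, summing becomes costly too. For fixed $p<1$, no rule based on the standings and the schedule improves on the exponent of BRE.

## 6. Extensions

In the distributed scheme of Wauthier et al. (2013), a server adds partial scores to obtain $b$. If the schedule comes from randomness shared with the server, it can run CRE with no further communication. Moreover, Lemma 4.4 assumes nothing about how the input was produced. We give two consequences.

### 6.1. Adversarial Outcomes

Let an adversary see the schedule and then choose all outcomes. Write $\operatorname{up}(\pi)$ for the number of upsets, meaning measured outcomes that contradict $\pi$. Minimizing it is the feedback arc set problem.

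**Theorem 6.1.** *Fix $\pi^*$. With probability at least $1-e^{-n}$ over the schedule, for all outcomes and all $0<\epsilon\le1$, CRE satisfies*
$$\operatorname{inv}(\hat\pi)\le\frac nm\Big((4+\epsilon)\operatorname{up}(\pi^*)+\frac{Cn}\epsilon\Big).$$
*With probability at least $1-e^{-n}$, for all outcomes and all $0<\epsilon\le1$, it satisfies*
$$\operatorname{up}(\hat\pi)\le(5+\epsilon)\min_\pi\operatorname{up}(\pi)+\frac{Cn\log m}\epsilon.$$

*Proof.* Let the schedule be $\tau$-typical at $\pi^*$, and put $k=\operatorname{up}(\pi^*)$. An upset changes two scores by 2, so $\|b-S_{\pi^*}\|_1\le4k$. In Lemma 4.4 take $a=1$ and $\mu=0$, so that $A\le4k/r$ and $\beta=\tau n/r$. Then
$$r\operatorname{dis}(\hat\pi)\le4(\sqrt k+\sqrt{\tau n})^2.$$
By (2),
$$\operatorname{up}(\hat\pi)\le k+\operatorname{inv}_s(\hat\pi)\le5k+10\sqrt{k\tau n}+7\tau n.$$
Bound the cross terms by $\epsilon k+C\tau n/\epsilon$. For the first claim, Lemma 4.2 gives $\tau=C$. For the second, its uniform version gives $\tau=C\log m$ with $\pi^*$ a minimizer of $\operatorname{up}$. ∎

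Thus $O(n/\eta)$ random comparisons give relative error $O(\eta)$ in nearly linear time, even if an adversary reverses an $\eta$ fraction of them. By (6), that many comparisons are needed with no adversary at all. We know of no earlier polynomial-time algorithm with this guarantee. The second bound carries the factor of Coppersmith et al. (2010) over to sparse graphs, with an additive term that is an $O(\log m/(\epsilon m))$ fraction of the expected number of edges.

### 6.2. Arbitrary Comparison Probabilities

Now let $i$ be reported ahead of $j$ with an arbitrary probability $M_{ij}=1-M_{ji}$, independently over measured pairs. The natural target is the Borda score $B(j)=1+\sum_{i\ne j}M_{ij}$.

Call $M$ **$\varepsilon$-transitive** if some $\pi^*$ has $\sum_{\pi^*(i)<\pi^*(j)}M_{ji}\le\varepsilon\binom n2$. Every $M$ is $\frac12$-transitive. For $m\le n/2$, the unbiased counting estimate of $B$ has $\ell_1$ error of order $n^2/\sqrt m$, whatever $\varepsilon$ is. CRE adapts to $\varepsilon$ without knowing it.

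**Theorem 6.2.** *For $0\le\varepsilon\le1/2$ and every $\varepsilon$-transitive $M$,*
$$\mathbb E\|\hat\Pi-B\|_1\le Cn^2\big(\sqrt{\varepsilon/m}+1/m\big).$$
*If $m\le n/2$, this rate is minimax optimal, even among estimators that see all outcomes.*

*Proof.* Take $\pi^*$ from the definition. Equation (4) gives $\mathbb Eu=B$ and $\sum_j\operatorname{Var}u(j)\le\varepsilon n^2/r$. Hence $\mathbb E\|u-B\|_1\le n^2\sqrt{\varepsilon/m}$. In Lemma 4.4 with $a=1$ and $\mu=0$, we have $\mathbb EA\le4\,\mathbb E\operatorname{up}(\pi^*)/r\le2\varepsilon n^2$ and $\mathbb E\beta\le Cn^2/m$. Its second bound and Cauchy–Schwarz prove the upper bound.

Noiseless matrices are $0$-transitive and have $B=\pi^*$. So (6) and Lemma 4.3 give the lower bound $cn^2/m$, which suffices if $\varepsilon m\le1$.

Otherwise put $\gamma=\frac14\sqrt{\varepsilon/m}\le\varepsilon/4$. For signs $\theta_j$, set $M_{ji}=\varepsilon/2+\theta_j\gamma$ when $i\le n/2<j$, and $M_{ji}=0$ for all other $i<j$. For $j>n/2$, the score $B(j)$ depends only on $\theta_j$, and flipping $\theta_j$ moves it by $2\gamma\lfloor n/2\rfloor$. The Kullback–Leibler divergence caused by one flip is at most $(m/2)(2\gamma)^2/(\varepsilon/8)=1$. Pinsker's inequality and Assouad's lemma give the lower bound $cn^2\gamma$. ∎

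## 7. Conclusions

We determined how accurately objects can be ranked from their BRE scores. Without the schedule, sorting is optimal to first order. With it, a few rounds of correction remove the error due to the draw, and no method can remove the error due to wrong outcomes. The same correction tolerates adversarial outcomes and adapts to nearly transitive data.

Three questions remain open. We have only the order of $\mathcal R(b,s)$ when $qm$ is bounded. Our bounds concern total displacement, and we do not know the corresponding limit for the largest displacement. We also do not know the best possible factor in Theorem 6.1 for rules based on the standings and the schedule.

## Supplementary Material

### A. Proof of Lemma 4.2

Let $I(\pi)=\{(i,j):i<j,\ \pi(i)>\pi(j)\}$. Consider the weight functions $\phi_{ij}=(w_i-w_j)/2$ for $w\in\{\pm1\}^n$, together with $\phi\equiv1$. There are at most $2^n+1$ of them, and all satisfy $|\phi_{ij}|\le1$. For a set $J$ of pairs put
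$$Z_\phi(J)=\sum_{(i,j)\in J}\phi_{ij}(s_{ij}-r).$$
We have $\langle w,F_\pi-F_{\pi^*}\rangle=4Z_\phi(I(\pi))$ and $\operatorname{inv}_s(\pi)-r\operatorname{dis}(\pi)\le Z_1(I(\pi))$. It therefore suffices to show, for all $\phi$ and $\pi$, that
$$|Z_\phi(I(\pi))|\le C\big(\sqrt{tm\operatorname{dis}(\pi)}+tn\big).\tag{7}$$

**Decomposition.** Let $h_k=2^k\lceil t/r\rceil$, so that $2^kt\le rh_k\le2^{k+1}t$. Given $\pi$, let $K\ge0$ be the least integer with $\operatorname{dis}(\pi)\le nh_K$. Then $K<n$. Define the block labels $f_k(j)=\lceil\pi(j)/h_k\rceil$, and note that $f_{k+1}=\lceil f_k/2\rceil$. Put
$$I_k=\{(i,j):i<j,\ f_k(i)>f_k(j)\},\qquad J_*=\{(i,j):i<j,\ f_0(i)=f_0(j)\}.$$
Let $J_k=I_k\setminus I_{k+1}$ for $k<K$, and let $J_K=I_K$. Then $I(\pi)$ is the disjoint union of $J_0,\dots,J_K$ and a subset of $J_*$.

For $k<K$, each pair in $J_k$ lies within a block of length $h_{k+1}$, so $|J_k|\le nh_k$. Also $|J_K|\le\operatorname{inv}(\pi)\le nh_K$ and $|J_*|\le nh_0$.

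**Counting.** Given $K$, the set $J_k$ is determined by $f_k$, and $J_*$ is determined by $f_0$. Moreover,
$$\sum_j\big|f_k(j)-\lceil j/h_k\rceil\big|\le n(2^{K-k}+1).$$
For an integer $R$, at most $2^n\binom{n+R}n$ vectors in $\mathbb Z^n$ have $\ell_1$ norm at most $R$. Hence $f_k$ takes at most $(6e\cdot2^{K-k})^n$ values.

**Union bound.** Bernstein's inequality gives
$$\mathbb P\big(|Z_\phi(J)|>\sqrt{2r|J|y}+y\big)\le2e^{-y}.$$
Take $y=Ctn(K-k+1)$, with $k=0$ for $J_*$. Sum over the at most $n^2$ choices of $(k,K)$, the values of $f_k$ and the weight functions. With probability at least $1-e^{-tn}$, for all $\pi$ and $\phi$,
$$|Z_\phi(J_k)|\le Ctn\,2^{k/2}(K-k+1),\qquad|Z_1(J_*)|\le Ctn(K+1).$$
Every $J\subseteq J_*$ then satisfies
$$|Z_\phi(J)|\le\sum_{J_*}(s_{ij}+r)=Z_1(J_*)+2r|J_*|\le Ctn(K+1).$$
Adding these bounds gives $|Z_\phi(I(\pi))|\le Ctn2^{K/2}$. If $K=0$, this is (7). If $K\ge1$, then $\operatorname{dis}(\pi)>nh_{K-1}$, so $t^2n^22^K\le2tm\operatorname{dis}(\pi)$ and (7) follows again.

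**Uniformity in $\pi^*$.** Group the permutations by their block labels for block length $\lceil n/m\rceil$. There are at most $\lceil m\rceil^n$ classes, each of footrule diameter at most $n^2/m$. Apply the first part, with $t=1+\log\lceil m\rceil$, to one representative of each class. All these events hold together with probability at least $1-e^{-n}$.

Given any $\pi^*$ and $\pi$, compare both with the representative of $\pi^*$. The distance $\|F_\pi-F_{\pi'}\|_1$ and the number of measured disagreements both obey the triangle inequality. The extra footrule distance $n^2/m$ contributes only $O(tn)$ to (2). So the schedule is $Ct$-typical at $\pi^*$. ∎

### B. Proof of Lemma 4.5

Put $y=\Pi-\pi^*-z$ and $g=y+z$, and fix $\epsilon,K>0$. An inverted pair $i<j$ satisfies $g(i)-g(j)\ge j-i$. We count three kinds of inverted pairs.

First take those with $j-i>K\ell$. Charge each to an endpoint $v$ with $|g(v)|\ge(j-i)/2$. The number charged to $v$ is at most
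$$4|g(v)|\,\mathbf 1\{|g(v)|>K\ell/2\}\le8|y(v)|+8|z(v)|\,\mathbf 1\{|z(v)|>K\ell/4\}.$$
Their expected total is at most $o(n\ell)+32n\ell/K$.

Next take those with $j-i\le K\ell$ and an endpoint where $|y|>\epsilon\ell$. There are at most $2K\|y\|_1/\epsilon$ of them, which has expectation $o(n\ell)$.

The remaining pairs have $j-i\le K\ell$ and $z(i)-z(j)\ge j-i-2\epsilon\ell$. Their expected number is at most
$$n\sum_{1\le k\le K\ell}\Big[\Phi\Big(\frac{2\epsilon-k/\ell}{\sqrt2}\Big)+o(1)\Big]\le n\ell\,(\kappa+2\epsilon+o(1)).$$
Let $n\to\infty$, and then let $\epsilon\to0$ and $K\to\infty$. ∎

### C. Proof of Lemma 5.3

List each object $j$ with $\Delta_j>0$ exactly $\Delta_j$ times in a row, and make a similar list for the negative entries. The two lists have equal length. Splitting them by position modulo 4 writes $\Delta$ as a sum of four vectors with entries in $\{0,\pm1\}$ and sum zero. TV obeys the triangle inequality and is unchanged by translating both laws. It therefore suffices to prove the bound $\sqrt{e^{14k/(\rho N)}-1}$ when $\Delta$ equals $-1$ at $\alpha_1,\dots,\alpha_k$, equals $+1$ at $\alpha_1',\dots,\alpha_k'$, and vanishes elsewhere. Call these $2k$ objects terminals.

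Let $L=\lceil\log_2N\rceil+1$ and $D=\rho N/2\ge2$. Since $k\le N^{3/4}$ and $N$ is large, $4kL^2\le N$.

**Planting paths.** Let $G$ consist of $k$ disjoint paths with $L$ edges each, the $l$-th running from $\alpha_l$ to $\alpha_l'$. Its $k(L-1)$ interior slots are filled with non-terminals, uniformly and without replacement.

Let $P$ be the law of $x$. To define $P^+$, draw $G$ and $x$ independently, and set $x_{ij}$ to its higher marked value at every step $i\to j$ of $G$. Define $P^-$ in the same way with the lower value.

Raising $x_{ij}$ by $h$ raises $b(j)$ by $h$ and lowers $b(i)$ by $h$. These changes cancel at interior vertices. So $(O,b)$ under $P^+$ has the law of $(O,b+h\Delta)$ under $P^-$. The distance we want is thus at most $\mathrm{TV}(P^+,P)+\mathrm{TV}(P^-,P)$.

**Second moment.** Given $G$, the density of either planted law is a product over the edges of $G$. Under $P$ the factors are independent, have mean 1, and are bounded by $1/\rho$. Let $G'$ be an independent copy of $G$, and view both as sets of undirected edges. Then
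$$1+\chi^2(P^\pm\,\|\,P)\le\mathbb E\,\rho^{-|G\cap G'|}\le\mathbb E\sum_{H\subseteq G}\rho^{-|H|}\,\mathbb P(H\subseteq G'\mid G).\tag{8}$$

Fix $G$ and $H$. The components of $H$ are paths. If $H\subseteq G'$, a component containing a terminal must occupy prescribed slots of $G'$. Any other component has at most $2kL$ placements. The probability that $v$ given non-terminals occupy $v$ given slots is at most $(2/N)^v$, because $k(L+1)\le N/2$.

The term for $H$ in (8) is therefore at most a product of weights, one for each component. A component with $a$ edges has weight

- $D^{-a}$ if it contains one terminal;
- $(4kL/N)D^{-a}$ if it contains none;
- $(N/2)D^{-L}\le1/D$ if it is an entire path.

The sum of these products factorizes over the $k$ paths. A proper subset of one path consists of an initial segment, a final segment and a collection of interior segments, any of which may be empty. There are at most $L$ interior segments of each length. So one path contributes at most
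$$\Big(1-\frac1D\Big)^{-2}\exp\Big(\frac{4kL^2}{N(D-1)}\Big)+\frac1D\le e^{3/(D-1)}+\frac1D\le e^{7/D}.$$
Hence $\chi^2(P^\pm\,\|\,P)\le e^{7k/D}-1$. The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ finishes the proof. ∎

### D. Proof of Lemma 5.2

We use one external fact (Chen et al., 2011, Chapter 7). A sum of independent Bernoulli variables with variance $V$ is within TV distance $C/\sqrt V$ of a normal variable with the same mean and variance, rounded to the nearest integer.

Take any sequence of exchanges with $k\le K\ell$, and note that $d\to\infty$ implies $\ell\to\infty$. Let $i,j$ be the exchanged objects and $U$ the set of the others. The set $U$ splits into three groups: those ahead of both, the $k-1$ between them, and those behind both.

The pair $\{i,j\}$ is measured with probability $r=o(1)$, so we may delete it. The remaining data are the two stars $\xi=(x_{vi},x_{vj})_{v\in U}$ and the array inside $U$. That array is independent of $\xi$ and has the same law under both permutations.

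We couple the stars $\xi$ and $\xi'$ under the two permutations. In the visible case we give them the same schedule, and we condition on it in Steps 1 and 2. Constants in $O(\cdot)$ may depend on $K$.

**Step 1: the two totals.** The totals $b(i)$ and $b(j)$ are independent. Each is $h$ times a sum of independent Bernoulli variables, plus a constant common to both permutations. This is clear in the visible case. In the hidden case, $x_{vi}+1$ has generating polynomial $rq+(1-r)\zeta+rp\zeta^2$, or the same with $p$ and $q$ exchanged. Its roots are real for $r\le1/2$, so $x_{vi}+1$ is distributed as a sum of two independent Bernoulli variables.

The exchange leaves the variance of each total unchanged, and this variance tends to infinity in probability. We claim that it moves each mean by $k/\ell+o(1)$ standard deviations, in probability.

- In the hidden case, the variance is $(1+o(1))m$ and the mean moves by $2\lambda r(k-1)$. The claim follows from $2\lambda r/\sqrt m=1/\ell$.
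- In the visible case, the variance is $4pq$ times the degree, and the degree is $(1+o(1))m$ in probability. The mean moves by $2\lambda W$, where $W\sim\mathrm{Bin}(k-1,r)$ counts opponents in the middle group. The variable $\lambda W/\sqrt{pqm}$ has mean $(k-1)/\ell$ and variance at most $K/\sqrt{pqm}\to0$.

Two planar normal laws with identity covariance and means at distance $t$ have TV distance $1-2\Phi(-t/2)$. Rounding cannot increase TV. So the totals can be coupled to agree, for both $i$ and $j$, with overall probability at least $2\Phi(-k/(\sqrt2\ell))-o(1)$.

**Step 2: the stars.** For each star and each group, count the entries equal to $+1$ and the entries equal to $-1$. The totals are functions of these twelve counts. Extend the coupling to the counts by drawing them from their conditional laws given the totals.

Each count has variance $O(d)$. Its means under the two permutations differ by at most $\lambda rk=O(\sqrt d)$. In the visible case, both statements hold after averaging over the schedule. It follows that under *any* coupling, corresponding counts differ by $O(\sqrt d)$ in expectation.

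Given the counts, the entries of one star in one group are uniformly arranged over the available pairs. These are the measured pairs in the visible case and all pairs in the hidden case. Draw one uniform ordering of these pairs for use in both $\xi$ and $\xi'$, independently for each star and group. Place the $+1$ entries first and the $-1$ entries last.

Then $\|\xi-\xi'\|_1$ is at most the sum of the twelve absolute count differences. By Markov's inequality, with probability at least $2\Phi(-k/(\sqrt2\ell))-o(1)$, both totals agree and $\|\xi-\xi'\|_1\le d^{3/4}$.

**Step 3: the other objects.** Condition on such a pair $(\xi,\xi')$. Their contributions to the standings of $U$ differ by $h\Delta$, where $\Delta$ is an integer vector with $\|\Delta\|_\infty\le4$ and $\|\Delta\|_1\le d^{3/4}$. Its sum is zero because the totals agree.

Apply Lemma 5.3 to the array inside $U$, with $N=n-2\ge d$. In the visible case, mark the values $\pm1$ and take $\rho=qr$, so that $O$ is the schedule inside $U$. In the hidden case, mark $0$ and the more likely sign, and take $\rho=r/2$.

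In both cases $\rho N\ge cd$. The two conditional laws of the observation are therefore at TV distance $O(d^{-1/8})$. Averaging over $(\xi,\xi')$ bounds the unconditional distance by $1-2\Phi(-k/(\sqrt2\ell))+o(1)$, as required. ∎
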